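\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}[theorem]{\bf Corollary}

\newcommand{\OPT}{{\rm OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calJ}{{\cal J}}
\newcommand{\proof}{\noindent{\it Proof: }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\claim}[1]{\medskip\noindent{\sc Claim #1: }}

\title{On the Time Needed to Approximate\\ $k$-Anonymization with Few Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-anonymization problem asks us to suppress as few cells of an $n$-row table
as possible, so that each resulting row occurs at least $k$ times. It is hard
already for three columns. Chakaravarthy, Pandit and Sabharwal asked whether a
single approximation ratio, such as $2$, can be achieved for every constant number
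$m$ of columns. We study how much time this takes. For every constant $m$, with $k$
and the alphabet unrestricted, we give a $2$-approximation running in time
$2^{O(n^{1-1/m}\log n)}$. Assuming the randomized Exponential Time Hypothesis, we
prove that for every constant ratio the exponent of $n$ must tend to $1$ as $m$
grows. When columns may carry constant weights, we obtain matching bounds under the
same hypothesis. Suppose that $h$ of the constantly many columns have unbounded
alphabets and that $2\le\rho\le\log_2h$. Then the best running time for ratio $\rho$,
in the worst case over the weights and the other columns, is
$2^{n^{1-2^{\Theta(\rho)}/h}}$.
\end{abstract}

\section{Introduction}

Medical and census records are valuable to researchers, but deleting names does not
make them safe to publish. A few ordinary attributes often single out a person, who
can then be looked up in another database~\cite{Swe02}. The notion of $k$-anonymity,
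due to Samarati and Sweeney~\cite{SS,Swe02}, counters this by requiring each published
row to occur at least $k$ times. In the {\em $k$-anonymization} problem, we are given
a table with $n$ rows and $m$ columns, and must meet this requirement by replacing as
few cells as possible with ``$*$''.

Real tables have many rows and few columns, and only some of these columns, such as
zipcode, take many values. Chakaravarthy, Pandit and Sabharwal~\cite{CPS} asked
whether having few columns makes the problem easier. They proved MAXSNP-hardness for
three columns, and gave a polynomial time algorithm for the case where both $m$ and
the alphabet size are constants. They left open whether one fixed ratio, for which
they suggested $2$, is achievable for all constants $m$. This paper is about the
running time that such a guarantee requires.

{\bf Example: }Figure~\ref{fig:example} shows a table and an optimal solution for
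$k=2$, of cost $4$. Suppose we split the table by its first column, so that the parts
can be solved separately. The first two rows stay together. The last two are
separated, and we suppress them entirely, which raises the cost to $6$. A group of
rows is harmed only if it had already lost the splitting column, and a group that lost
$d$ columns is harmed by only $d$ of the $m$ choices. Our algorithms grow out of this
observation.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{c@{\qquad\qquad}c@{\qquad\qquad}c}
\begin{tabular}{|c|c|}\hline
$x$&$a$\\\hline $x$&$b$\\\hline $y$&$c$\\\hline $z$&$c$\\\hline
\end{tabular}
&
\begin{tabular}{|c|c|}\hline
$x$&$*$\\\hline $x$&$*$\\\hline $*$&$c$\\\hline $*$&$c$\\\hline
\end{tabular}
&
\begin{tabular}{|c|c|}\hline
$x$&$*$\\\hline $x$&$*$\\\hline $*$&$*$\\\hline $*$&$*$\\\hline
\end{tabular}
\\ &&\\
Input & Optimal solution & After splitting
\end{tabular}
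\end{center}
\caption{Splitting a table by one column}
\label{fig:example}
\end{figure}

\noindent{\bf Known and New Results: }

The problem is NP-hard~\cite{MW}, and it is APX-hard even for $m=k=3$~\cite{BBDDP};
see also~\cite{BW}. Polynomial time algorithms achieve the ratios $O(k)$~\cite{ICDT}
and $m$~\cite{LY}, and also $O(\log k)$ when $m=O(\log n)$~\cite{PS}. An optimal
solution can be found in time $2^{O(n)}\cdot m$~\cite{BW,LY}, and the problem is
fixed-parameter tractable in $m$ and the alphabet size together~\cite{BBDDP}. For
unrestricted $k$ and alphabets, none of these results gives an absolute constant ratio
in time $2^{o(n)}$.

Our first result is a deterministic $(2-1/m)$-approximation running in time
$2^{O(n^{1-1/m}\log n)}$, for every constant $m$ (Theorem~\ref{thm:two}). So the ratio
suggested in~\cite{CPS} is attainable in subexponential time. Our second result says
that the saving in the exponent must vanish. Assume the randomized Exponential Time
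Hypothesis (rETH). Then for every ratio $\rho$ and every $\epsilon>0$, there are
constants $m$ and $k$ for which ratio $\rho$ cannot be achieved in time
$2^{O(n^{1-\epsilon})}$ (Corollary~\ref{cor:unit}). In particular, under rETH the
polynomial time algorithm sought in~\cite{CPS} does not exist.

Both results are cases of a sharper statement. Let the columns carry constant weights,
and let $h$ be the number of columns with unbounded alphabets. Write
$2^{n^{\alpha(h,\rho)}}$ for the time needed to achieve ratio $\rho$, in the worst case
over the weights and the other columns. Under rETH, we prove that
\[
\alpha(h,\rho)=1-\frac{2^{\Theta(\rho)}}{h}\qquad\mbox{for } 2\le\rho\le\log_2h
\]
(Corollary~\ref{cor:main}). The lower bound uses weights and many binary columns. Thus
it is tight in terms of $h$, and we do not claim that it is tight in terms of $m$.

Tradeoffs between time and ratio are known for set cover with ratios that grow with the
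input~\cite{CKW,Mos}, and exponents of the form $1-1/d$ are known for geometric
problems in dimension $d$~\cite{MS}. Karthik and Minzer~\cite{KM} recently used short
PCPs and coverage problems to prove time lower bounds for approximating $k$-means. The
particular difficulty here is to fit such a PCP into constantly many columns while
keeping both its large gap and its nearly linear size. We credit the individual tools
where they are used.

\section{Problem Definition}

A {\em schema} specifies $m$ columns with positive integer weights. Of these, $h$ are
{\em large} and may contain arbitrary symbols, and the others have fixed finite
alphabets. The schema is a constant. The input is a table with $n$ rows and an integer
$k\le n$. For a set $J$ of columns, $w(J)$ denotes its total weight.

A solution partitions the rows into {\em clusters} of size at least $k$. As
in~\cite{CPS}, a column is {\em good} for a set $C$ of rows if they all agree on it, and
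{\em bad} otherwise. Let $w(C)$ be the weight of the bad columns. The cost of a solution
is $\sum_C|C|\,w(C)$, and $\OPT$ is the least cost. Unit weights give the usual problem.
A column of weight $w$ is equivalent to $w$ identical columns of weight one.

A {\em pattern} is a row in which some entries are replaced with $*$. Its weight is that
of the starred columns, and it {\em matches} the rows that agree with its other entries.
Equivalently, a solution assigns a matching pattern to every row so that each pattern
is used either never or at least $k$ times.

We define $\alpha(h,\rho)$ as the infimum of all $\alpha>0$ such that every schema with
$h$ large columns has a randomized $\rho$-approximation running in time
$2^{O(n^\alpha)}$. The hypothesis rETH states that for some $\delta>0$, no bounded-error
algorithm solves 3SAT on $v$ variables in time $2^{\delta v}$ times a polynomial. By the
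sparsification lemma~\cite{IPZ}, it rules out time $2^{o(\nu)}$ for formulas with $\nu$
clauses.

\section{Hardness Results with $h$ Large Columns}

\begin{theorem}
\label{thm:hard}
Assume rETH. For every integer $\rho\ge1$ there is $c=2^{O(\rho)}$ with the following
property. For every $h>c$, there are a schema with $h$ large columns, all other columns
being binary, and a constant $k$, for which no randomized algorithm achieves ratio $\rho$
in time $2^{O(n^{1-c/h})}$.
\end{theorem}

The proof occupies this section. Fix
\[
u_0=\tfrac14\,16^{-20\rho},\qquad p=\frac{u_0}{18\rho},\qquad f=\frac2p,\qquad c=8f,
\]
and fix $h>c$. Notice that $1/p$ is an integer. We turn a 3SAT formula with $\nu$
clauses, where $\nu$ is large, into a table with $O(\nu^{1+5f/h})$ rows. A constant is a
quantity that does not depend on the formula.

The example explains what the table must look like. If fixing a few columns left only
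small parts, the table would be easy. We arrange that the instance stays hard when any
$f$ large columns are fixed, while fixing half of them leaves only $O(1)$ rows. We first
construct a PCP whose graph has a large group of translations. We then spread the group
element over the $h$ columns with a Reed--Solomon code. Finally, binary columns force
the cheap clusters to behave like the sets of a covering problem.

All the reductions take polynomial time. Only Claim 2 uses randomness. Every guarantee
for satisfiable formulas holds always, and the guarantees for unsatisfiable formulas
hold together with probability at least $0.8$.

\subsection{Tools}

We use three known results.
\begin{itemize}
\item[(T1)] {\em Short PCPs of small error}~\cite{MR}. For every $s>0$, a formula can be
transformed in polynomial time into a bipartite multigraph with $\nu^{1+o(1)}$ edges, each
carrying a relation over a constant alphabet. If the formula is satisfiable, some labeling
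of the vertices satisfies all the edges. Otherwise, every labeling satisfies at most a
fraction $s$ of them.
\item[(T2)] {\em Assignment testers}~\cite{Dinur}; see also~\cite{BGHSV}. There is an
absolute constant $\epsilon_0>0$ and a polynomial time algorithm that transforms a Boolean
circuit into a list of two-variable constraints on its input bits and on auxiliary
variables over a fixed alphabet. Every accepted input extends to an assignment satisfying
all the constraints. An assignment whose input part has relative distance $\delta$ from the
accepted inputs violates at least a fraction $\epsilon_0\delta$ of them.
\item[(T3)] {\em Expanders}; see~\cite{Dinur}. For every $\lambda>0$ there is $\Delta$ such
that, on any number of vertices, one can construct in polynomial time a $\Delta$-regular
multigraph whose nontrivial normalized eigenvalues lie in $[-\lambda,\lambda]$.
\end{itemize}
We also need a standard variant of the Blakley--Roy inequality~\cite{BR}.

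\claim{1}
Let $\Pi_1,\ldots,\Pi_\ell$ be partitions of a finite set. Choose $x_0$ uniformly, and
choose $x_i$ uniformly from the $\Pi_i$-class of $x_{i-1}$. If $S$ has density $\mu$, then
$x_0,\ldots,x_\ell$ all lie in $S$ with probability at least $\mu^{\ell+1}$.

\proof
Assume $\mu>0$, and let $a_i(x)$ be the density of $S$ in the $\Pi_i$-class of $x$. Let
$x'_0,\ldots,x'_\ell$ be the same walk with every choice restricted to $S$. The probability
in question equals $\mu\,\E\prod_ia_i(x'_{i-1})$. Each $x'_i$ is uniform on $S$, so
$\E[1/a_i(x'_{i-1})]\le1/\mu$. Two applications of Jensen's inequality give
$\E\prod_ia_i(x'_{i-1})\ge\exp(\sum_i\E\ln a_i(x'_{i-1}))\ge\mu^\ell$.
\qed

\subsection{A Periodic Game}

Let $F$ be a finite field. A {\em line system} on $F^r$ has directions $v_1,\ldots,v_D$ and
a label set $\Lambda$, whose members are tuples of {\em slots} over a common alphabet. Each
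point has a set of {\em valid} labels. Each line in one of the $D$ directions has a set of
equalities between slots of its points. A {\em solution} of the line is any labeling of its
points that obeys these equalities, so every line has a solution.

Choose a label for each point and a solution for each line. A point {\em agrees} with a line
through it if its label is valid and equals its label in that line's solution. The
{\em value} of the system is the largest probability that a random point agrees with the
line through it in a random direction.

The next claim follows the use of routing in PCPs~\cite{DM,BMV}, with random intermediate
points as in~\cite{Val}.

\claim{2}
Fix $0<\epsilon<1$ and $r\ge2$. The formula reduces to a line system on $F^r$, where $F$ has
characteristic two, $|F|^r=\nu^{1+o(1)}$, and $D$ and $|\Lambda|$ are constants. The value
is $1$ if the formula is satisfiable, and at most $2\epsilon$ otherwise.

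\proof
Let $D=\lceil r/\epsilon\rceil$, $\mu=\epsilon/\binom Dr$ and
$\beta=\mu^{3r+3}/\binom Dr$. Apply (T1) with $s=\beta/8$. Take the smallest $F$ of
characteristic two for which $|F|^r$ is at least $\nu$ and at least the number of edges.
Repeat the edges as evenly as possible and identify them with the points of $F^r$. This
raises the soundness error to at most $\beta/4$. Choose Vandermonde directions, so that any
$r$ of them form a basis.

A random {\em probe} consists of a uniform set $T$ of $r$ directions, a uniform point $x^*$,
and three edges. The edge $e_1$ is uniform, $e_0$ is a uniform edge at its left endpoint, and
$e_2$ is a uniform edge at its right endpoint. Each $e_i$ has a {\em route} to $x^*$. The
route changes the coordinates in the basis $T$ one after another, and so makes $r+1$ visits
to points.

Fix $T$ and a set $S$ of points of density at least $\mu$. Let $\mu(x^*)$ be the fraction of
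points whose route to $x^*$ lies in $S$. Claim 1 gives $\E\,\mu(x^*)\ge\mu^{r+1}$. Applied to
$e_0,e_1,e_2$, it also shows that all three routes lie in $S$ with probability at least
$\E\,\mu(x^*)^3\ge\mu^{3r+3}$.

Let $H$ assign to each edge a pair consisting of a left and a right symbol. Call three pairs
{\em compatible} if the first two have the same left symbol and the last two have the same
right symbol. We say that $H$ {\em passes} a probe if $H(e_1)$ satisfies $e_1$ and
$H(e_0),H(e_1),H(e_2)$ are compatible. Suppose the formula is unsatisfiable. Then $H$ passes
with probability at most $\beta/4$, as we see by labeling each vertex from a random incident
edge. Hence, for all $T,S,H$ as above, the event
\begin{equation}
\label{eq:event}
\mbox{the probe uses $T$, its routes lie in $S$, and $H$ does not pass it}
\end{equation}
has probability at least $3\beta/4$.

Sample $D_1|F|^r$ independent probes, for a large constant $D_1$. There are
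$2^{O(|F|^r)}$ triples $(T,S,H)$. By the Chernoff and union bounds, with probability at least
$0.9$, each event~(\ref{eq:event}) contains more than a fraction $\beta/2$ of the sample.
Discard every probe that visits a point receiving more than $D_2$ visits. Each visit is to a
uniformly distributed point, so the expected fraction discarded is $O(r^2D_1/D_2)$. For a
large constant $D_2$, this fraction is at most $\beta/2$ with probability at least $0.9$. So
with probability at least $0.8$, every event~(\ref{eq:event}) contains a surviving probe.

We now define the system. Each slot holds a pair of symbols. A point has a {\em home} slot and
one slot for each visit by a surviving probe, padded to $1+D_2$ slots. A label of $x$ is valid
under three conditions: the home pair satisfies the edge $x$; the first slot of every route
starting at $x$ equals the home slot; and for every probe with $x^*=x$, the last slots of its
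three routes are compatible. For each step of a route, the line in the direction of that step
equates the two consecutive slots.

A satisfying labeling of the graph gives value $1$, by copying pairs along routes. Conversely,
suppose the value exceeds $2\epsilon$. Then at least a fraction $\epsilon$ of the points agree
with at least $\epsilon D\ge r$ lines. So for some $T$, the set $S$ of points that agree in all
the directions of $T$ has density at least $\mu$. Let $H$ record the home pairs. It passes every
surviving probe that uses $T$ and stays in $S$. Thus~(\ref{eq:event}) contains no surviving
probe, which we have excluded for unsatisfiable formulas.
\qed

A {\em periodic game} is specified as follows. Its {\em base} $B$ is a bipartite multigraph with
edges of two kinds. All edges at a right vertex have the same kind, and there is a number
$\Delta_0$ such that every left vertex has $\Delta_0$ edges of each kind. Each edge $e$ has a
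{\em shift} $\sigma(e)$ in a finite $\mathbb{F}_2$-vector space $\Gamma$. The vertices of the game
are the pairs $(v,\gamma)$, with $v$ in $B$ and $\gamma\in\Gamma$. For every base edge $e=(u,v)$
and every $\gamma$, the game has an edge from $(u,\gamma)$ to $(v,\gamma+\sigma(e))$. This edge
carries a relation, which may depend on $\gamma$. To test a labeling, choose a random left vertex
and, independently, a random edge of each kind at it. The {\em value} is the largest probability
that both edges are satisfied.

The analysis in the next claim is a direct product argument in the style of~\cite{FK,IKW}. We
give it in full, since its bounds must not depend on the alphabet.

\claim{3}
Fix $s,\eta>0$. The formula reduces to a periodic game with constant degrees and a constant
alphabet, in which $|\Gamma|=\nu^{1+o(1)}$ and $B$ has $O(\nu^\eta)$ edges. The value is $1$ if the
formula is satisfiable, and at most $s$ otherwise.

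\proof
Start from Claim 2, with $\epsilon$ and $r$ to be chosen, and let $\Gamma=F^r$. The pair
$(\gamma,i)$ names the line $\tau\mapsto\gamma+\tau v_i$.

{\em One tester for all lines.}
Consider a circuit whose input has two halves, made equally long by repetition. The first half
encodes a word in $\Lambda^F$, symbol by symbol, with the Hadamard code. The second encodes a set
of equalities between slots, with an efficient code of polynomial length and relative distance at
least $1/4$. The circuit checks that both halves are correctly encoded and that the word obeys the
equalities. Apply (T2). For a given line, hard-wire the second half into the constraints, leaving
its bits as dummy variables. Let each bit of the first half be read from a $\Lambda$-valued
variable, one for each $\tau\in F$.

We obtain a list of $O(|F|^{c_1})$ pairs of variables that is the same for all lines. Only the
constraints on the pairs depend on the line. Every solution of the line extends to an assignment
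satisfying them all. Moreover, an assignment violating a fraction $\xi$ of them differs from some
solution on at most a fraction $c_1\xi$ of $F$. Indeed, if $\xi<\epsilon_0/8$, the nearest accepted
input has the same second half, and its word is within distance $4\xi/\epsilon_0$. Otherwise the
assertion is trivial for $c_1\ge8/\epsilon_0$. The constant $c_1$ is absolute.

{\em The game.}
Let $R=R_0^2+R_0$, with $R_0$ to be chosen. A {\em query} has three positions, filled by a pair from
the list and a variable $\tau\in F$. A left vertex of $B$ is a tuple $(i,Q_1,\ldots,Q_R)$ of a
direction index and $R$ queries. Its copy at $\gamma$ is labeled with values for the $3R$ positions.
Every incident edge requires these values to satisfy the $R$ corresponding constraints of the line
$(\gamma,i)$.
\begin{enumerate}
\item There is a single right vertex of the first kind, whose copies are the points of $F^r$. For
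each $j\in[R]$, it is joined to the left vertex by an edge of shift $\tau_jv_i$, where $\tau_j$ is the
third variable of $Q_j$. The edge requires the point's label to be valid and to equal the value in
that position.
\item An edge of the second kind is drawn as follows. Choose a size uniformly from
$\{0,\ldots,R_0-1\}$ and a uniform $T\subseteq[R]$ of that size. For each $j\in T$, choose a uniform
position of $Q_j$, containing a variable $y_j$. The edge has shift $0$ and leads to the vertex
$(i,T,y_T)$. It requires the label there to list the values in the chosen positions.
\end{enumerate}
Parallel edges realize this distribution and make the two kinds equally numerous. A line system of
value $1$ gives a game of value $1$.

{\em Soundness.}
Fix a labeling and a line $(\gamma,i)$. Each constraint is satisfiable, so we may assume that the left
labels satisfy theirs. Choose the queries and one position in each of them at random. Let $\omega_j$
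denote $Q_j$ with its chosen position, let $y_j$ be the variable there, and let $A_j$ be its value in
the left label. Choose $T$ as above, and choose $j$ uniformly outside $T$. Conditioning on $T$ and $j$
is implicit in the conditional probabilities below.

Given $y_T$, the variables $\omega_j$ with $j\notin T$ are independent, and there are at least $R_0^2$
of them. Apply Bessel's inequality to the indicator of $A_T=a$, and sum over $a$. This gives
\begin{equation}
\label{eq:bessel}
\E\sum_a\bigl(\Pr[A_T=a\mid y_T,\omega_j]-\Pr[A_T=a\mid y_T]\bigr)^2\le1/R_0^2.
\end{equation}
By convexity, the same holds with $y_j$ in place of $\omega_j$. Next, the quantity
$M(T)=\E_{y_T}\sum_a\Pr[A_T=a\mid y_T]^2$ lies in $[0,1]$. Telescoping over the size of $T$ gives
$\E[M(T)-M(T\cup\{j\})]\le1/R_0$. Put $P_{ab}=\Pr[A_T=a,A_j=b\mid y_T,y_j]$ and $P_a=\sum_bP_{ab}$. The
two bounds together yield
\begin{equation}
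\label{eq:plural}
\E\sum_a\bigl(P_a-\max_bP_{ab}\bigr)^2\le\E\sum_a\Bigl(P_a^2-\sum_bP_{ab}^2\Bigr)\le2/R_0.
\end{equation}

Let $\zeta=\sqrt{2/R_0}$. Let $a^*$ be the label of the copy of $(i,T,y_T)$ at $\gamma$, let $W$ be the
event $A_T=a^*$, and let $\pi=\Pr[W\mid y_T]$. Define an assignment $g$, depending on $T,j,y_T$, by letting
$g(y)$ be a value $b$ that maximizes $P_{a^*b}$ when $y_j=y$. By~(\ref{eq:plural}),
$\Pr[W,\ A_j\ne g(y_j)]\le\zeta$. The position chosen in $Q_j$ affects neither $W$ nor $g$. Hence the
probability that $W$ holds and the left label differs from $g$ somewhere in $Q_j$ is at most $3\zeta$.
Also, by~(\ref{eq:bessel}), every event $V$ determined by $T,j,y_T,Q_j$ satisfies
$|\Pr[W\cap V]-\E[\pi\mathbf{1}_V]|\le\zeta$.

We use these two facts twice. First, if $\xi(g)$ is the fraction of constraints violated by $g$, they give
$\E[\pi\,\xi(g)]\le4\zeta$. Second, let ${\rm agr}(g)$ be the fraction of $\tau$ for which the point
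$\gamma+\tau v_i$ has a valid label equal to $g(\tau)$. Let ${\rm agr}^*$ be its maximum over the solutions
of the line. The probability that $W$ holds and the $j$th edge of the first kind is satisfied is at most
\[
4\zeta+\E[\pi\,{\rm agr}(g)]\le4\zeta+{\rm agr}^*+c_1\E[\pi\,\xi(g)]\le{\rm agr}^*+(4+4c_1)\zeta.
\]
Allowing $j\in T$ adds at most $R_0/R\le\zeta$. The average of ${\rm agr}^*$ over $(\gamma,i)$ is at most the
value of the line system. So for an unsatisfiable formula, the game has value at most
$2\epsilon+(5+4c_1)\zeta$. Choose $\epsilon$ and $R_0$, depending only on $s$, to make this at most $s/2$. The
base has $O(|F|^{(c_1+1)R})$ edges. Since $R$ does not depend on $r$, this is $O(\nu^\eta)$ for a large
constant $r$.

{\em Degrees.}
The left degrees are constant. We reduce the right degrees as in~\cite{MR}. Replace each right vertex of $B$ by
one copy for each incident edge, and take an expander (T3) on these copies. Replace each edge $e$ by $\Delta$
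edges, leading to the expander neighbors of the copy of $e$, with the same shift and relations. Value $1$ is
preserved.

Consider a labeling of the new game and a right vertex of the old game. For a random edge at this vertex, compare
the distribution of labels on its $\Delta$ neighbors with the distribution on all the copies. Their expected
$\ell_1$-distance is at most $\lambda$ times the alphabet size. Labeling each old vertex from a random copy
therefore shows that the value has grown by at most twice this amount. It is at most $s/2$ for a small constant
$\lambda$.
\qed

\subsection{Writing the Game into $h$ Columns}

Let $d=\lfloor ph\rfloor\ge ph/2$. Let $\calJ$ be the family of all $d$-subsets of $[h]$, and let $N=|\calJ|$. We
construct a set $X$ of {\em states}, each having $h$ coordinates. For each $J\in\calJ$, the states are partitioned
into {\em $J$-classes}; classes for different $J$ are regarded as different. Each class has a set of
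{\em answers}, which are functions from the class to a set $\Omega$ of constant size. Two states are {\em close} if
they agree in at least $h/2$ coordinates.

\claim{4}
Fix $0<\epsilon<1$. The formula reduces to such a structure, with $|X|=O(\nu^{1+5f/h})$ and the following
properties.
\begin{itemize}
\item[(a)] States in the same $J$-class agree in all coordinates outside $J$.
\item[(b)] Each state is close to only $O(1)$ states.
\item[(c)] If the formula is satisfiable, some function $X\to\Omega$ restricts to an answer on every class.
\item[(d)] Otherwise, however we choose at most one answer for each class, at most a fraction $\epsilon$ of the states
receive a common value from more than $N/2$ of their $N$ classes.
\end{itemize}

\proof
Let $\mu=\epsilon2^{-N}$, $\theta=\mu^{2N+1}/2$ and $\kappa=2^{-h(2N+1)}/4$. Choose $L$ with $(1-\kappa)^L\le\theta$. Take
the game of Claim 3 with
\[
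s=\frac{\theta}{2L},\qquad\eta=\frac{f}{2hL\binom hf}.
\]
Write $e^0$ and $e^1$ for the left and right endpoints of a base edge $e$.

Let $q=\lfloor h/2\rfloor-f\ge h/4$. By taking constantly many disjoint copies of the game, we may assume that
$\Gamma=\mathbb{K}^q$ for a field $\mathbb{K}$ of characteristic two. Identify $[h]$ with a subset of $\mathbb{K}$. For a
polynomial $\psi$ over $\mathbb{K}$ of degree less than $q+f$, let $\gamma(\psi)\in\Gamma$ list its coefficients of degrees
$f,\ldots,q+f-1$. This is a form of packed secret sharing~\cite{FY}. For each $f$-subset $K\subseteq[h]$ and each
$\gamma\in\Gamma$, there is exactly one such polynomial $\psi_K(\gamma)$ that has top coefficients $\gamma$ and vanishes on
$K$. The map $\psi_K$ is additive.

{\em States.}
For each $f$-subset $K$, create $L$ {\em tokens of type $K$}. A state consists of a polynomial $\psi$ and, for each token, a
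base edge $e$ and a vector $z\in\{0,1\}^{[h]\setminus K}$. One may picture the token as part of the way across $e$, with
column $j$ seeing it at the endpoint $e^{z_j}$. Coordinate $j$ of the state lists the endpoints $e^{z_j}$ of all tokens with
$j\notin K$, together with the field element
\begin{equation}
\label{eq:coord}
\psi(j)+\sum_{\mbox{\scriptsize tokens with }j\notin K}z_j\cdot\psi_K(\sigma(e))(j).
\end{equation}
The number of states is $O(|\Gamma|^{1+f/q}\,\nu^{f/(2h)})=O(\nu^{1+5f/h})$.

Suppose we know at least $h/2$ coordinates of a state. Since $h/2>f$, we know an endpoint of every token's edge. This leaves
$O(1)$ possibilities for the tokens. For each of them, (\ref{eq:coord}) determines $\psi$ at $q+f$ or more points, and hence
determines $\psi$. This proves (b).

{\em Classes.}
In a {\em $J$-move}, each token may change $z$ arbitrarily on $J\setminus K$. If $z$ is identically $0$ outside $J$, the token
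may also replace $e$ by any edge with the same left endpoint. If $z$ is identically $1$ outside $J$, it may replace $e$ by any
edge $e'$ with the same right endpoint, and in that case we add $\psi_K(\sigma(e)-\sigma(e'))$ to $\psi$. The two cases exclude
each other, as $d+f<h$. Being related by a $J$-move is an equivalence relation, and its classes are the $J$-classes. A class is
determined by the part of each token that cannot change, together with the polynomial
\begin{equation}
\label{eq:inv}
\psi+\sum_{\mbox{\scriptsize tokens with $z\equiv1$ outside $J$}}\psi_K(\sigma(e)).
\end{equation}
For $j\notin J$, a $J$-move preserves the endpoints listed in coordinate $j$. It also preserves~(\ref{eq:coord}): a polynomial
added to $\psi$ vanishes at $j$ if $j\in K$, and is cancelled by the token's own term if $j\notin K$. This proves (a). By (b),
the classes have constant size. Notice that when we move to a uniformly random state of the current $J$-class, the tokens move
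independently of one another and of $\psi$.

{\em Answers.}
The {\em core} of a state consists of the game vertices $(e^0,\gamma(\psi))$, one for each token, and all their neighbors. Its
{\em scope} is the union of the cores of the states reachable by at most $N$ moves. Scopes have constant size. An answer for a
class is given by a labeling of the union of the scopes of its states that satisfies every game edge inside this union. Its value
at $x$ is the restriction to the scope of $x$, listed in a fixed order. A labeling that satisfies the whole game proves (c).

{\em Soundness.}
Suppose some choice of answers violates (d). By the pigeonhole principle, there are distinct $J_1,\ldots,J_\ell$ with $\ell>N/2$,
and a set $S$ of density at least $\mu$, such that every state of $S$ receives a common value from its $J_1,\ldots,J_\ell$-classes.
The fraction of $d$-sets that avoid $f+1$ given columns is at most $(1-p/2)^{f+1}<1/2$. So there is an $f$-set $K$ with
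\[
K\cup J_1\cup\cdots\cup J_\ell=[h].
\]
Choose a uniform state $x_0$, and run two independent {\em branches} from it. Step $i$ of a branch moves to a uniform state of the
current $J_i$-class, for $i=1,\ldots,\ell$. Read from one end to the other, this is a walk as in Claim 1. It stays in $S$ with
probability at least $\mu^{2N+1}=2\theta$.

Consider a token of type $K$. Suppose that in both branches, for $i=0,\ldots,\ell$, its vector after $i$ steps is the indicator of
$(J_1\cup\cdots\cup J_i)\setminus K$. This has probability at least $2^{-h(2N+1)}$. Let $u$ be its initial left endpoint. In each
branch, the first step resamples its edge at $u$. Later steps keep the edge or resample it at $u$, as long as
$K\cup J_1\cup\cdots\cup J_i\ne[h]$. We say that the token {\em crosses} the edge it holds after these steps. Each remaining step,
including the last, resamples the edge at its right endpoint.

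Call the token {\em useful} if its vectors behave as above and, for $b=1,2$, the edge $e_b$ crossed in branch $b$ has kind $b$.
The $L$ tokens of type $K$ are useful independently, each with probability at least $\kappa$. So the probability that none is useful
is at most $\theta$.

Fix one of these tokens and condition on its being useful. Write the polynomial of $x_0$ as $\psi_K(\gamma)+\psi'$, with
$\deg\psi'<f$. Condition also on $\psi'$ and on the entire trajectories of all other tokens. Then $(u,\gamma)$, $e_1$ and $e_2$ are
distributed exactly as in the test of the game. We now define a labeling of the game.
\begin{itemize}
\item The $J_1$-class of $x_0$ is determined by $(u,\gamma)$. Label $(u,\gamma)$ as the chosen answer of this class does.
\item Consider the $J_\ell$-class at the end of branch $b$. The additions made by our token telescope, so the
polynomial~(\ref{eq:inv}) equals $\psi_K(\gamma+\sigma(e_b))$ plus terms that we have fixed. Hence this class is determined by the game
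vertex $(e_b^1,\gamma+\sigma(e_b))$. Label that vertex as the chosen answer of this class does.
\end{itemize}
A right vertex has only one kind, so these rules do not conflict. Labels left undefined are arbitrary.

The three vertices lie in the core of $x_0$, and therefore in the scope of every state of the walk. If the walk stays in $S$, the answers
of consecutive classes agree on these vertices. All three labels then agree with the answer of the $J_1$-class of $x_0$, and so both edges
are satisfied. Under our conditioning, the walk thus stays in $S$ with probability at most $s$. Summing over the $L$ tokens, it stays in $S$
with probability at most $\theta+Ls<2\theta$, a contradiction.
\qed

\subsection{Construction of the Table}

Apply Claim 4 with $\epsilon=(40\rho N)^{-N}/4$. We form a set system with Feige's gadget~\cite{Feige}. An {\em element} is a pair $(x,g)$,
where $x\in X$ and $g:\Omega\to\calJ$. For each $J$-class $Y$ and each of its answers $a$, we create the set
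\[
\{(x,g):x\in Y,\ g(a(x))=J\}.
\]
Let $n_0=O(|X|)$ be the number of elements.

\claim{5}
If the formula is satisfiable, some of the sets partition the elements. Otherwise, every family of sets of total size at most $20\rho n_0$
leaves at least $u_0n_0$ elements uncovered.

\proof
In the first case, take the answers given by (c). In the second, call an answer {\em selected} if its set is in the family. The classes through
a random state have at most $20\rho N$ selected answers in total, on average. Consider the states for which this number is at most $40\rho N$.
They form at least half of $X$.

For such a state $x$ and for $b\in\Omega$, let $\beta_b$ be the fraction of its $N$ classes that have a selected answer with value $b$ at $x$.
Then $\sum_b\beta_b\le40\rho$. Let every class that has selected answers pick one of them at random. If some $\beta_b>1/2$, then $x$ receives
$b$ from more than $N/2$ classes with probability at least $(40\rho N)^{-N}$. By (d), such states form at most a quarter of $X$. So at least a
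quarter of $X$ consists of states under consideration with all $\beta_b\le1/2$. At each of them, the fraction of uncovered elements is
$\prod_b(1-\beta_b)\ge4^{-40\rho}=4u_0$.
\qed

If some element lies in no set, the formula is unsatisfiable and we stop. Otherwise, let $A$ be a constant that bounds both the size of a set and
the number of sets containing an element. By (b), we can color the sets with a constant number $\chi$ of colors, so that two sets have different
colors whenever a state occurring in one is close to a state occurring in the other. Choose an integer $\ell$ with $(1-p^A)^\ell\le1/4$. Let
$\delta=p/(\ell A)$, choose an integer $M\ge(\ell A+1/p)/\delta$, and let $M'=M\cdot A!$. The table is constructed as follows.
\begin{enumerate}
\item There is a row for each element $(x,g)$ and each vector $\iota\in[M']^\chi$. The large columns of this row hold the coordinates of $x$. We
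set $k=(M')^\chi/M$, so that $n=kMn_0$.
\item Consider a set $S$ of color $b$ and an integer $0\le i<M|S|$. The {\em piece} $(S,i)$ consists of the rows whose element lies in $S$ and for
which $\iota_b\equiv i\pmod{M|S|}$. Its {\em tag} is $(b,i)$. Every piece has exactly $k$ rows, and every row lies in between $1$ and $A$ pieces.
Two pieces share at most $k/M$ rows, since intersecting sets have different colors.
\item There is a binary column for each function from $[\chi]\times\{0,\ldots,M'-1\}$ to $[1/p]$. The column {\em marks} the pieces whose tags are
mapped to $1$. A row has entry $1$ if all its pieces are marked, and entry $0$ otherwise.
\item Let $m_0$ be the number of binary columns. Each large column has weight $m_0$, and each binary column has weight $h$.
\end{enumerate}
The schema and $k$ are constants. Let $\bar w(C)=w(C)/(hm_0)$. This is the fraction of large columns that are bad for $C$, plus the fraction of
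binary columns that are bad for $C$.

\claim{6}
If a cluster $C$ has $\bar w(C)<1/4$, then at most $1+4\bar w(C)/p$ pieces cover all but at most $pk$ of its rows.

\proof
The states of the rows of $C$ are pairwise close, so the pieces meeting $C$ have distinct tags. A random binary column therefore marks them
independently, each with probability $p$. Call a piece {\em rich} if it contains at least $\delta k$ rows of $C$.

Suppose at least $pk=\ell A\delta k$ rows of $C$ lie in no rich piece. We can greedily choose $\ell$ of them, no two of which share a piece. One
of them has entry $1$ with probability at least $3/4$, and the first has entry $0$ with probability at least $1-p$. So
$\bar w(C)\ge3/4-p\ge1/4$, which is false.

It remains to count the rich pieces. Take any $j$ of them, with $2\le j\le1/p$, and let $Q$ be one of these. Choose $\ell$ rows of $C\cap Q$ in turn,
with repetition allowed. Each must avoid the other $j-1$ pieces, and also every piece other than $Q$ that contains an earlier choice. This is
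possible, because fewer than $(\ell A+1/p)k/M\le\delta k$ rows of $Q$ are excluded at any time.

Condition on $Q$ being the only marked piece among the $j$. One of the chosen rows has entry $1$ with probability at least $3/4$, while the rows of
$C$ in the other $j-1$ pieces have entry $0$. Summing over $Q$ gives
\[
\bar w(C)\ge\tfrac34\,jp(1-p)^{j-1}\ge jp/4.
\]
In particular, $j=1/p$ is impossible. So the number of rich pieces is at most $\max\{1,4\bar w(C)/p\}$.
\qed

We can now finish the proof of Theorem~\ref{thm:hard}. Suppose the formula is satisfiable. The pieces of the sets given by Claim 5 partition the rows,
and we take them as clusters. By (a), a piece has at most $d\le ph$ bad large columns. A binary column that does not mark the piece is identically $0$
on it. Hence $\sum_C|C|\,\bar w(C)\le2pn$.

Suppose the formula is unsatisfiable, and some solution has $\sum_C|C|\,\bar w(C)\le2p\rho n$. At most $8p\rho n$ rows lie in clusters with
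$\bar w(C)\ge1/4$. Apply Claim 6 to the other clusters. Since every cluster has at least $k$ rows, we obtain at most $(1+8\rho)n/k\le9\rho Mn_0$ pieces
that cover all but at most $9p\rho n=u_0n/2$ rows.

Choose $\iota$ at random, and take each set $S$ whose piece determined by $\iota$ is among these pieces. Each piece contributes $1/M$ to the expected total
size of this family, which is therefore at most $9\rho n_0$. The expected number of uncovered elements is at most $u_0n_0/2$. As $9/20+1/2<1$, Markov's
inequality gives a choice of $\iota$ that contradicts Claim 5.

A $\rho$-approximation thus distinguishes the two cases. By repetition, we may assume that it fails with probability at most $0.1$. Finally,
$n=O(\nu^{1+5f/h})$ and $(1+5f/h)(1-c/h)<1$. A running time of $2^{O(n^{1-c/h})}$ would decide 3SAT in time $2^{o(\nu)}$ with error at most $0.3$,
contradicting rETH.
\qed

Taking $h>c/\epsilon$ and replacing weights by repeated columns gives the following.

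\begin{corollary}
\label{cor:unit}
Assume rETH. For every $\rho\ge1$ and $0<\epsilon<1$, there are constants $m$ and $k$ such that unweighted $k$-anonymization with $m$ columns has no
randomized $\rho$-approximation running in time $2^{O(n^{1-\epsilon})}$.
\end{corollary}

\section{Subexponential Time Algorithms}

The algorithms of this section are deterministic and use no hypothesis. The hidden constants depend on the schema but not on $k$. The way we split the table
is in the spirit of Baker's shifting technique~\cite{Baker} and of min-wise hashing~\cite{Broder}.

\subsection{Ratio Two}

\begin{theorem}
\label{thm:two}
Every schema with $h\ge1$ large columns has a $2$-approximation running in time $2^{O(n^{1-1/h}\log n)}$. With unit weights, the ratio is $2-1/m$.
\end{theorem}

\proof
Call an entry {\em rare} if it lies in a large column and its value occurs at most $n^{1-1/h}$ times in that column. A large column has at most $n^{1/h}$
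other values. Call a pattern {\em global} if it has a star in some large column and retains no rare entry. There are $O(n^{1-1/h})$ global patterns.

Given an order of the columns, we divide the rows into {\em blocks}. Rows with a rare entry are grouped by the column and value of their first rare entry. The
remaining rows are grouped by their entries in all the large columns. A solution is {\em restricted} if, within each block, every pattern that is not global is
used either never or at least $k$ times.

We first find the best restricted solution. A block of the first sort has at most $n^{1-1/h}$ rows, and so it has $2^{O(n^{1-1/h})}$ assignments of patterns. A
block of the second sort has $O(1)$ distinct rows, and so it has $n^{O(1)}$ assignments, up to exchanging identical rows. The blocks interact only through the
number of uses of each global pattern. Dynamic programming over the blocks, with this vector of counts as its state, takes time $2^{O(n^{1-1/h}\log n)}$. We run
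it for all $m!$ orders and return the best solution.

To bound the cost, choose the order at random. Let $C$ be a cluster of an optimal solution. Let $J$ be its set of bad columns, and let $U$ be the set of good
columns in which its common entry is rare. There are three cases.
\begin{itemize}
\item The set $U$ is empty. If $J$ contains a large column, the pattern of $C$ is global. Otherwise, $C$ lies in one block of the second sort. We keep its pattern.
\item The first column of $U\cup J$ lies in $U$. All rare entries of the rows of $C$ lie in $U\cup J$, so $C$ lies in one block. We keep its pattern.
\item The set $U$ is nonempty and the first column of $U\cup J$ lies in $J$. We suppress $U$ as well, which makes the pattern global.
\end{itemize}
No cluster is broken, so the result is a restricted solution. When $U$ and $J$ are nonempty, the expected extra cost of a row of $C$ is
\begin{equation}
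\label{eq:extra}
\frac{w(J)}{w(U)+w(J)}\cdot w(U)\le w(J),
\end{equation}
and otherwise it is zero. With unit weights, the left side of~(\ref{eq:extra}) is at most $(1-1/m)w(J)$. So some order achieves the stated ratio.
\qed

\subsection{Larger Ratios}

Splitting $t$ times makes the blocks smaller, but it multiplies the extra cost by $t$. We reduce this loss to $O(\log t)$ by scaling and greedy augmentation, a
combination familiar from facility location~\cite{CG}.

\begin{theorem}
\label{thm:log}
For every schema with $h$ large columns and every integer $1\le t\le h/2$, there is a $(12+2\ln t)$-approximation running in time $2^{O(n^{1-t/(2h)}\log n)}$.
\end{theorem}

\proof
Following Meyerson and Williams~\cite{MW}, we work with covers. A {\em group} is a set $C$ of between $k$ and $2k-1$ rows, and its {\em price} is $k\,w(C)$. Fix an
optimal solution whose clusters are groups; larger clusters can be split at no cost. It is a cover of price at most $\OPT$.

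Conversely, a cover gives a solution whose cost is at most twice its price. While two groups overlap, remove a common row from one that has more than $k$ rows, or
merge them if both have exactly $k$ rows. A column that is bad for the union of two overlapping groups is bad for one of them, so the price never rises. It therefore
suffices to find a cover of price at most $(5+\ln2t)\OPT$.

{\em The tree.}
Let $\theta=n^{-1/(2h)}$ and $\tau=\theta^tn\ge n^{3/4}$. Given $t$ orders of the columns, we build a tree whose root, at depth $0$, is the set of all rows. A node with
at most $\tau$ rows is a {\em block}, and is not divided. Any other node $G$ is {\em internal}. An entry of a large column is {\em rare in $G$} if its value occurs at
most $\theta|G|$ times in that column of $G$. If $G$ has depth $i$, its children are formed by grouping its rows by the column and value of their first rare entry in
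order number $i+1$. Rows with no rare entry go to no child. A child has at most $\theta|G|$ rows, so the internal nodes have depth less than $t$. There are at most
$tn/\tau\le tn^{1/4}$ of them.

For each internal node $G$ containing a row, suppressing the entries of the row that are rare in $G$ gives a {\em fallback pattern} of the row. Each node gives
$O(\theta^{-h})=O(\sqrt n)$ such patterns. So their total number is at most some $Z=O(n^{3/4})$ that does not depend on the orders. The {\em penalty} of a row is the
least weight of its fallback patterns.

Choose the orders independently at random, and follow an optimal cluster $C$ down the tree. At an internal node $G\supseteq C$, define $J$ and $U$ as before, with rarity
taken in $G$. If the first column of $U\cup J$ lies in $U$, the whole cluster passes to one child. Otherwise, we say that it {\em stops}, and each of its rows has penalty
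at most $w(U)+w(J)$. If $U\cup J$ is empty, this penalty is zero. If not, the cluster stops with probability $w(J)/(w(U)+w(J))$. Each of the $t$ levels thus contributes
at most $w(J)$ per row in expectation. So for some orders, the clusters that stop have total penalty at most $t\cdot\OPT$, and every other cluster lies in a block. We try
all $(m!)^t$ choices of orders and all $O(n)$ possible values of $\OPT$.

{\em Small optimum.}
Let $W$ be the total weight of the columns, and suppose $\OPT<kWZ$. Then fewer than $WZ$ optimal clusters have positive cost. Guess the list of their patterns, in $n^{O(Z)}$
ways. Rows that occur at least $k$ times can be covered at price zero. Assign the other rows to the guessed patterns by bipartite matching, with at most $2k-1$ rows for each
member of the list. Pad each resulting set to size at least $k$ with matching rows. The price is at most $\OPT$.

{\em Large optimum.}
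Suppose $\OPT\ge kWZ$. Let $\Phi$ denote the total penalty of the rows not yet covered. There are three phases.
\begin{enumerate}
\item By exhaustive search in each block, choose disjoint groups inside the blocks so as to minimize their price plus $\Phi/t$. This takes time $2^{O(\tau\log n)}$. The clusters
that do not stop show that the minimum is at most $2\OPT$. So we pay at most $2\OPT$, and are left with $\Phi\le2t\cdot\OPT$.
\item While $\Phi>\OPT$, add a group with the least ratio of price to newly covered penalty. To find it, try each of the at most $2^mn$ patterns that match $k$ or more rows. For
each, take as many matching rows as allowed, preferring uncovered rows of large penalty. The optimal cover shows that the least ratio is at most $\OPT/\Phi$. So a step that lowers
$\Phi$ to $\Phi'$ costs at most $(1-\Phi'/\Phi)\OPT$. This is at most $\OPT$ for the last step, and at most $\ln(\Phi/\Phi')\OPT$ for each earlier one. The phase costs at most
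$(1+\ln2t)\OPT$.
\item Sort the uncovered rows by their cheapest fallback patterns. Cut the rows of each pattern into groups of size $k$, padding an incomplete group with arbitrary rows. This costs
at most $\Phi+kWZ\le2\OPT$.
\end{enumerate}
The total price is at most $(5+\ln2t)\OPT$. Since $Z=O(\tau)$, both cases take time $2^{O(\tau\log n)}$.
\qed

\begin{corollary}
\label{cor:main}
Let $2\le\rho\le\log_2h$. Then $\alpha(h,\rho)\le1-e^{\rho/2-8}/h$. Assuming rETH, $\alpha(h,\rho)\ge1-2^{O(\rho)}/h$, where the hidden constant is absolute.
\end{corollary}

\proof
For the first bound, use Theorem~\ref{thm:two} if $\rho<12$. Otherwise use Theorem~\ref{thm:log} with $t=\lfloor e^{\rho/2-6}\rfloor\le h/2$. For the second, apply
Theorem~\ref{thm:hard} to $\lceil\rho\rceil$. It gives $\alpha(h,\rho)\ge1-c/h$ when $h>c$, and this inequality is trivial when $h\le c$.
\qed

\section{Open Problems}

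Some loss in the ratio is necessary for the saving in Theorem~\ref{thm:two}. Combine Dinur's quasi-linear PCP theorem~\cite{Dinur}, the standard linear-size reductions to vertex cover
on cubic graphs, and the reduction of~\cite{CPS}. Under ETH, this shows that some ratio $\rho_0>1$ requires time $2^{n^{1-o(1)}}$ with three columns. We do not know whether $2$ is the
least ratio that can be achieved, for every $m$, in time $2^{n^{1-\delta(m)}}$ with $\delta(m)>0$.

For unit weights, Corollary~\ref{cor:unit} shows that $\delta(m)$ must tend to zero under rETH, but our tables have far more binary columns than large ones. Is the best $\delta(m)$ of
order $1/m$ for every constant ratio $\rho\ge2$? Finally, a deterministic choice of the probes in Claim 2 would give our lower bounds, for deterministic algorithms, under the ordinary ETH.

\end{document}
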